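# A short proof of the backward error theorem for bound-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The backward error of an approximate solution of a bound-constrained problem is the size of the smallest change in the gradient and the bounds that makes this point first-order critical. Gratton, Mouffe and Toint showed that, for monotone norms, it can be found by searching an explicit finite set of perturbations. A short proof is given here, in which one sign test replaces their case analysis. Their closed-form expressions follow directly, and the one for their absolute measure is obtained for every monotone norm. Their further assertion that *all* optimal perturbations lie in the finite set needs a correction: among monotone norms, it holds for all problem data exactly when the norms are strictly monotone.

**Keywords:** bound constraints, backward error, termination rule, monotone norms, projected gradient.

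## 1 Introduction

When the data of an optimization problem are inexact, there is little reason to continue iterating once the current point solves a problem that the data cannot distinguish from the given one. Backward error analysis turns this observation into a termination rule. It is classical for linear systems (see Rigal and Gaches [6] and Oettli and Prager [4]), where the smallest admissible perturbation is given by a formula involving the residual.

Gratton, Mouffe and Toint [3] carried this approach over to minimization subject to bounds. Their central result, Theorem 2.1 of [3], reduces the search for a smallest perturbation to a finite set $\mathcal P$. They deduce explicit formulas for the backward error, which explain the projected-gradient test used in codes such as that of Byrd, Lu, Nocedal and Zhu [2]. Their proof, the only one of which we are aware, describes $\mathcal P$ by a table of eleven lines. It then distinguishes cases according to feasibility, the sign of the gradient and three ways of satisfying the perturbed optimality condition. The formulas require further case distinctions and, for the $\ell_\infty$ norm, a passage to the limit.

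This note gives a shorter route to these results. The set $\mathcal P$, the formulas, and the strategy of comparing perturbations entry by entry before applying the norms are all due to [3]. The simplification comes from describing $\mathcal P$ by two rules, one restoring feasibility and one restoring criticality. The rules act on different entries, so feasible and infeasible points need no separate treatment. All that must then be asked of a perturbation is whether it preserves the sign of a gradient component. No result of [3] or of any other paper is used in the proofs.

One qualification is necessary. Theorem 2.1 of [3] asserts that every optimal perturbation lies in $\mathcal P$ whenever the norms are monotone. In this form it is false, the $\ell_\infty$ norm giving a counterexample. We prove the assertion for strictly monotone norms and show that it holds in general for no other monotone norms. For all monotone norms we prove that the minimum is attained in $\mathcal P$, which is what the formulas require. References to [3] are to the preprint of 14 March 2011, the only version we have consulted.

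Section 2 states the problem and proves the finite reduction. Section 3 derives the closed-form measures, Section 4 shows that strict monotonicity is necessary, and Section 5 concludes.

## 2 Backward errors and their finite reduction

### 2.1 The backward error problem

Consider the minimization of a differentiable function $f$ over the box $\mathcal F=\{y\in\mathbb R^n \mid l\le y\le u\}$, where $l,u\in\mathbb R^n$ and $l\le u$. Fix a point $x\in\mathbb R^n$, feasible or not, and put $g=\nabla f(x)$. Inequalities, absolute values and minima of vectors are understood componentwise, as are $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$.

A perturbation $\Delta=(\Delta g,\Delta l,\Delta u)\in\mathbb R^{3n}$ replaces the data $(g,l,u)$ by $(g+\Delta g,\,l+\Delta l,\,u+\Delta u)$. Let $\mathcal D$ be the set of perturbations for which $x$ becomes first-order critical. Thus $\Delta\in\mathcal D$ means that, for every $j$,

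$$
l_j+\Delta l_j\;\le\; x_j\;\le\; u_j+\Delta u_j \tag{1}
$$

and

$$
g_j+\Delta g_j>0\ \Rightarrow\ l_j+\Delta l_j=x_j,
\qquad
g_j+\Delta g_j<0\ \Rightarrow\ u_j+\Delta u_j=x_j. \tag{2}
$$

Given positive weights $\alpha_g,\alpha_l,\alpha_u$, write

$$
c(\Delta)=\alpha_g|\Delta g|+\alpha_l|\Delta l|+\alpha_u|\Delta u|\in\mathbb R^n .
$$

The two backward errors of [3] are the weighted sum measure and the absolute measure,

$$
\chi_{ws}=\inf_{\Delta\in\mathcal D}\big(\alpha_g\|\Delta g\|_g+\alpha_l\|\Delta l\|_l+\alpha_u\|\Delta u\|_u\big),
\qquad
\chi_{abs}=\inf_{\Delta\in\mathcal D}\|c(\Delta)\|_{glu}. \tag{3}
$$

We denote the corresponding sets of minimizers by $\mathcal S_{ws}$ and $\mathcal S_{abs}$.

A norm is *monotone* if $|v|\le|w|$ implies $\|v\|\le\|w\|$ (see Bauer, Stoer and Witzgall [1]). It is *strictly monotone* if, in addition, $\|v\|<\|w\|$ whenever $|v|\le |w|$ and $|v|\ne|w|$. Every $\ell_p$ norm is monotone, and those with $p<\infty$ are strictly monotone.

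### 2.2 Reduction to a finite set

If $g_j\neq0$, the *facing bound* of index $j$ is the one towards which $-g_j$ points: $l_j$ if $g_j>0$, and $u_j$ if $g_j<0$. As in [3], the index is *undecided* if this bound is neither active nor violated. The undecided indices thus form the set

$$
\mathcal U=\{j\mid g_j>0,\ x_j>l_j\}\cup\{j\mid g_j<0,\ x_j<u_j\}.
$$

Let $\mathcal P$ consist of the $2^{|\mathcal U|}$ perturbations built by the following rules, all other entries being zero.

> **R1.** Move each violated bound onto the corresponding component of $x$.
>
> **R2.** For each $j\in\mathcal U$, do exactly one of two things: cancel $g_j$, or move the facing bound onto $x_j$.

Here cancelling $g_j$ means setting $\Delta g_j=-g_j$, and moving a bound onto $x_j$ means setting $\Delta l_j=x_j-l_j$ or $\Delta u_j=x_j-u_j$. The facing bound of an undecided index is not violated, so the two rules never act on the same entry.

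This is the set defined by table (6) of [3]. Lines (a)–(e) of that table list the outcomes of the rules when $l_j\le x_j\le u_j$, and lines (f)–(k) list them otherwise. Of lines (f) and (g), only the one that moves the violated bound meets the requirement of [3] that the perturbation belong to $\mathcal D$.

The whole argument is contained in the next lemma, which involves no norms.

**Lemma 2.1** *We have $\mathcal P\subseteq\mathcal D$. Moreover, for every $\Delta\in\mathcal D$ there is a $\Delta^\circ\in\mathcal P$ each of whose entries lies between zero and the corresponding entry of $\Delta$, endpoints included.*

**Proof.** Consider an element of $\mathcal P$. Rule R1 establishes (1), and R2 preserves it. If the $j$-th component of the perturbed gradient is nonzero, it equals $g_j$. The facing bound then ends at $x_j$, by R2 if $j\in\mathcal U$, and otherwise because it was already there or was moved there by R1. Hence (2) holds.

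Now let $\Delta\in\mathcal D$. By (1), $\Delta$ moves each violated bound at least as far as R1 does, and in the same direction. For $j\in\mathcal U$, make the choice in R2 as follows.

- If $g_j(g_j+\Delta g_j)>0$, then by (2) $\Delta$ moves the facing bound exactly onto $x_j$. Let $\Delta^\circ$ do the same.
- Otherwise $\Delta g_j$ carries $g_j$ to zero or beyond, so $-g_j$ lies between $0$ and $\Delta g_j$. Let $\Delta^\circ$ cancel $g_j$.

The remaining entries of $\Delta^\circ$ are zero. □

**Theorem 2.2** *Suppose that the norms in (3) are monotone.*

*(i) Both infima in (3) are attained at points of $\mathcal P$.*

*(ii) If $\|\cdot\|_g$, $\|\cdot\|_l$ and $\|\cdot\|_u$ are strictly monotone, then $\mathcal S_{ws}\subseteq\mathcal P\subseteq\mathcal D$. If $\|\cdot\|_{glu}$ is strictly monotone, then $\mathcal S_{abs}\subseteq\mathcal P\subseteq\mathcal D$.*

**Proof.** For $\Delta\in\mathcal D$, Lemma 2.1 gives $|\Delta^\circ|\le|\Delta|$, so replacing $\Delta$ by $\Delta^\circ$ increases neither objective in (3). Since $\mathcal P$ is a nonempty finite subset of $\mathcal D$, this proves (i). If $\Delta\notin\mathcal P$, then $\Delta^\circ\ne\Delta$, so some entry of $\Delta^\circ$ is strictly smaller in modulus than that of $\Delta$. Under the assumptions of (ii), the objective concerned then strictly decreases, and $\Delta$ is not a minimizer. □

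## 3 Closed-form criticality measures

Adding the cost of R1 to that of the cheaper choice in R2 gives the vector

$$
\Lambda=\alpha_l(l-x)_+ +\alpha_u(x-u)_+
+\min\{\alpha_g g_+,\ \alpha_l(x-l)_+\}
+\min\{\alpha_g g_-,\ \alpha_u(u-x)_+\}. \tag{4}
$$

This is the vector defined in seven cases by equation (14) of [3]. When $\alpha_l=\alpha_u=\alpha_{lu}$, that paper also introduces the augmented scaled projected gradient

$$
\Gamma=\alpha_{lu}\left(\Big|\mathrm{Proj}_{\mathcal F(x)}\Big[x-\frac{\alpha_g}{\alpha_{lu}}\,g\Big]-x\Big|+\big|x-\mathrm{Proj}_{\mathcal F}[x]\big|\right),
$$

where $\mathrm{Proj}$ is the orthogonal projection and $\mathcal F(x)$ is the smallest box containing $l$, $u$ and $x$. The following statement contains Corollaries 3.1–3.3, Theorem 3.4 and Corollaries 3.5–3.6 of [3], where the norms are restricted to the $\ell_p$ family.

**Theorem 3.1**

*(i) For every monotone norm $\|\cdot\|_{glu}$, we have $\chi_{abs}=\|\Lambda\|_{glu}$.*

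*(ii) If $\|\cdot\|_g=\|\cdot\|_l=\|\cdot\|_u=\|\cdot\|_1$, then $\chi_{ws}=\|\Lambda\|_1$.*

*(iii) If $\alpha_l=\alpha_u=\alpha_{lu}$, then $\Lambda=\Gamma$.*

**Proof.** For $\Delta\in\mathcal P$, the contribution of R1 to $c(\Delta)$ is given by the first two terms of (4). The two minima in (4) vanish at indices outside $\mathcal U$. At an index in $\mathcal U$, one vanishes and the other is the cost of the cheaper choice in R2. Hence $c(\Delta)\ge\Lambda\ge0$ on $\mathcal P$, and $c(\Delta)=\Lambda$ when the cheaper choice is always made. Monotonicity and Theorem 2.2(i) now give (i).

Part (ii) is a special case of (i), because the weighted sum in (3) then equals $\|c(\Delta)\|_1$.

For (iii), the $j$-th side of the translated box $\mathcal F(x)-x$ is the interval $[-a,b]$ with $a=(x_j-l_j)_+$ and $b=(u_j-x_j)_+$. Since this interval contains zero, the projection of a number $-s$ onto it has modulus $\min\{s_+,a\}+\min\{s_-,b\}$. Taking $s=(\alpha_g/\alpha_{lu})g_j$ and multiplying by $\alpha_{lu}$ yields the last two terms of (4). The first two come from $|x-\mathrm{Proj}_{\mathcal F}[x]|=(l-x)_++(x-u)_+$. □

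In particular, for a feasible $x$ and unit weights, $\chi_{abs}=\|\mathrm{Proj}_{\mathcal F}[x-g]-x\|_{glu}$ in every monotone norm.

Although it is not needed above, the lower bound $c(\Delta)\ge\Lambda$ on $\mathcal D$ also has a direct explanation. Since $|\min\{s,t\}|=t_-+\min\{s,t_+\}$ for $s\ge0$, formula (4) can be written as

$$
\Lambda=\big|\min\{\alpha_g g_+,\ \alpha_l(x-l)\}\big|+\big|\min\{\alpha_g g_-,\ \alpha_u(u-x)\}\big|.
$$

These minima are residuals of the kind familiar from complementarity problems (see Pang [5]). Conditions (1) and (2) say precisely that both vanish for the perturbed data. A minimum changes by at most the sum of the absolute changes in its arguments, and the absolute changes in $g_+$ and $g_-$ add up to $|\Delta g|$. Therefore $\Lambda\le c(\Delta)$ for every $\Delta\in\mathcal D$.

## 4 The role of strict monotonicity

We first show that the inclusions of Theorem 2.2(ii) can fail for monotone norms. Take $n=2$, unit weights, the $\ell_\infty$ norm throughout, and

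$$
x=(0,0),\qquad g=(2,0),\qquad l=(-1,-1),\qquad u=(1,1).
$$

Then $\mathcal U=\{1\}$ and $\mathcal P$ has two elements. One has $\Delta g=(-2,0)$ and the other has $\Delta l=(1,0)$, their remaining entries being zero. Hence $\chi_{ws}=\chi_{abs}=1$. But for $0<|s|\le1$, the perturbation with $\Delta l=(1,s)$ and $\Delta g=\Delta u=0$ belongs to $\mathcal D\setminus\mathcal P$ and gives both objectives the value $1$.

The step that fails in [3] is the last one, where the inclusions are inferred from the equality of the minima over $\mathcal D$ and over $\mathcal P$. Strict monotonicity is mentioned there after the proof, for use in a multicriteria analysis. The next result shows that it is exactly the assumption the inclusions require. Any vector $g$ is the gradient of a linear function, so we may choose it freely.

**Theorem 4.1** *Fix $n$, the weights and the monotone norms in (3). The inclusion $\mathcal S_{ws}\subseteq\mathcal P$ holds for all $x,g,l,u$ with $l\le u$ if and only if $\|\cdot\|_g$, $\|\cdot\|_l$ and $\|\cdot\|_u$ are all strictly monotone. The inclusion $\mathcal S_{abs}\subseteq\mathcal P$ holds for all such data if and only if $\|\cdot\|_{glu}$ is strictly monotone.*

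**Proof.** Sufficiency is Theorem 2.2(ii). Conversely, suppose that one of the norms is not strictly monotone. A monotone norm depends only on the moduli of the entries, so there are vectors $0\le v\le w$ with $v\ne w$ on which this norm takes the same value. Let $x=0$, let $e_j$ be the coordinate vectors, and let $e$ be their sum. In each case we exhibit a minimizer outside $\mathcal P$.

If the norm is $\|\cdot\|_l$ or $\|\cdot\|_{glu}$, take $g=0$, $l=v$ and $u=v+e$. The only element of $\mathcal P$ is $(0,-v,0)$, which is optimal by Theorem 2.2(i). The perturbation $(0,-w,0)\in\mathcal D\setminus\mathcal P$ has the same value in the objective concerned.

If the norm is $\|\cdot\|_u$, the same argument applies to $g=0$, $l=-v-e$, $u=-v$ and the perturbations $(0,0,v)$ and $(0,0,w)$.

If the norm is $\|\cdot\|_g$, take $g=v$, $u=0$ and $l=-Me$, where $\alpha_lM\|e_j\|_l>\alpha_g\|v\|_g$ for all $j$. Every element of $\mathcal P$ other than $(-v,0,0)$ moves a lower bound by $M$ and is therefore more expensive. Hence $(-v,0,0)$ is optimal by Theorem 2.2(i). The perturbation $(-w,0,0)$ has the same value, and it belongs to $\mathcal D$ because $g-w\le0$ and $x=u$. It is not in $\mathcal P$, whose elements all satisfy $|\Delta g|\le v$. □

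## 5 Conclusion

Any perturbation that makes a point critical must repair each violated bound. At each undecided index it must also either move the facing bound onto the point or carry the gradient component at least to zero. This observation gives the finite reduction of Gratton, Mouffe and Toint for monotone norms, and their formulas follow by taking the cheaper alternative at each index. Those formulas, and the termination rules based on them, are unaffected by the correction in Section 4, since strict monotonicity matters only for the location of *all* minimizers. The argument is entrywise and does not extend to nonmonotone norms, for which an example in [3] shows that the finite reduction itself can fail.
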